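# When Neighbors Cannot Agree: Local Fairness Can Fail on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study connected allocations of indivisible items arranged on a tree. Our fairness notion is the local pairwise maximin share (PMMS) of Hummel and Igarashi, under which an agent compares her bundle only with the bundles that touch it. On trees, the global maximin share (MMS) guarantee can always be met. We show that the local guarantee cannot: there is a tree with three leaves and ten agents with strictly positive additive utilities for which no PMMS connected allocation exists. With ten agents and monotone utilities, no positive fraction of PMMS can be guaranteed on trees.

We also prove two existence theorems for monotone utilities. Three agents on any tree admit a connected allocation that is both MMS and PMMS, which was open even for additive utilities on a path. Four agents on a path admit a PMMS connected allocation. Both allocations can be found in polynomial time.

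## 1 Introduction

Suppose that the plots along a branching road are to be divided among farmers, each of whom needs a contiguous stretch. A farmer may know little about distant plots, but she sees the land across her own fence every day. If she could redraw that fence so that both sides were better than what she has now, she has a reason to complain.

Hummel and Igarashi [10] formalized this complaint in the graph model of Bouveret et al. [4]. They adapted the pairwise maximin share (PMMS) of Caragiannis et al. [6] so that it binds only between adjacent bundles. They proved that PMMS connected allocations exist for two additive agents on any graph, for identical agents on any graph, and for three additive agents on a path.

On a complete graph, their notion is the usual PMMS, which is now known to be unattainable for some additive instances [1, 2]. Those examples exploit the many ways of repartitioning two bundles, and they do not apply to trees. In a tree, two adjacent bundles share a single edge, and a repartition only moves this one boundary.

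There are good reasons to expect existence on trees. The maximin share (MMS) of Budish [5] also fails on complete graphs [12], yet it can be met on every tree [4]. Moreover, PMMS can be met on every tree if all agents but one are identical [10]. This leads to the following question:

> *Does the absence of cycles guarantee local fairness, as it guarantees global fairness?*

We show that it does not, even for additive utilities and a tree with a single branching vertex.

| Graph | Agents | Utilities | Property | Always exists? |
|---|---|---|---|---|
| Tree with three leaves | 10 | Positive additive | PMMS | No (Th. 3.1) |
| Tree with three leaves | 10 | Monotone | $\alpha$-PMMS, any fixed $\alpha>0$ | No (Cor. 3.6) |
| Any tree | 3 | Monotone | MMS and PMMS | Yes (Th. 4.1) |
| Path | 4 | Monotone | PMMS | Yes (Th. 5.1) |

*Table 1: Overview of the results.*

### 1.1 Our contributions

In Section 2, we recall the model and describe PMMS on trees as a restricted absence of envy.

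In Section 3, we prove our main result, the counterexample with ten additive agents. The tree has three legs. On each leg, two agents force the bundle next to theirs to slide along the leg whenever it grows. This lets us prescribe, with great freedom, how the other four agents value that bundle. We choose their values so that every fair assignment would require a cut through one particular item.

In Section 4, we show that MMS and PMMS are compatible for three agents with monotone utilities on any tree. This settles both the existence and the computation question listed as open for three additive agents on a path in [10, Table 1].

In Section 5, we show that four agents with monotone utilities on a path admit a PMMS connected allocation. To our knowledge, the best previous result for unrestricted additive utilities covered three agents [10].

**Related work.** Aziz [1] and Bei et al. [2] gave additive counterexamples to PMMS without connectivity constraints. The latter include an example with three agents, so Theorem 4.1 does not extend to all graphs. Both papers use nearly uniform item values to force equal bundle sizes, after which lower-order terms decide the outcome. We use this device in Lemma 3.4.

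Under connectivity constraints, envy-freeness up to one item can be achieved on a path for any number of monotone agents [3, 11], but it fails on a star with two identical agents [3]. That obstruction does not affect PMMS, whose benchmark already respects connectivity.

Our three-agent proof follows a plan from [10]: find a partition in which two agents each accept two bundles, and let the third choose first. A similar plan was used for MMS by Feige and Norkin [7]. Our four-agent proof is a discrete sweep in the tradition of moving-knife procedures [3, 9, 13]. For a survey of fair division, see [8].

## 2 Model and fairness concepts

There are $n$ agents and a tree $G=(V,E)$ whose vertices are the items. Agent $i$ has a monotone utility function $u_i:2^V\to\mathbb R_+$ with $u_i(\emptyset)=0$. It is *strictly monotone* if $X\subsetneq Y$ implies $u_i(X)<u_i(Y)$, and *additive* if $u_i(X)=\sum_{v\in X}u_i(v)$. Our running-time claims assume that utilities can be evaluated in polynomial time.

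A *connected allocation* is a partition $(A_1,\dots,A_n)$ of $V$ into connected, possibly empty, bundles. Two bundles are *adjacent* if an edge joins them. For a connected set $X$, let $\mu_i^k(X)$ be the largest $\tau$ such that $X$ can be partitioned into $k$ connected bundles, each worth at least $\tau$ to agent $i$. Write $\mathrm{MMS}_i=\mu_i^n(V)$ and $\mathrm{PMMS}_i(X)=\mu_i^2(X)$.

An allocation is *MMS* if $u_i(A_i)\ge \mathrm{MMS}_i$ for all $i$. Following [10], it is *$\alpha$-PMMS* if
$$u_i(A_i)\ge\alpha\cdot\mathrm{PMMS}_i(A_i\cup A_j)$$
whenever $A_i$ is empty or adjacent to $A_j$. We omit $\alpha$ when it equals $1$.

For adjacent bundles $X$ and $Y$, the *gate* of $Y$ toward $X$ is the unique vertex $w\in Y$ with a neighbor in $X$. Agent $i$ is *content with $X$ against $Y$* if $u_i(X)\ge u_i(C)$ for every component $C$ of $Y-w$.

**Lemma 2.1.** *If agent $i$ is content with $X$ against $Y$, then $u_i(X)\ge\mathrm{PMMS}_i(X\cup Y)$. The converse holds if $u_i$ is strictly monotone.*

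*Proof.* In a partition of $X\cup Y$ into two connected parts, the part avoiding $w$ lies in $X$ or in a component of $Y-w$. This gives the first claim. Conversely, suppose that a component $C$ has $u_i(C)>u_i(X)$. Its complement in $X\cup Y$ is connected and strictly contains $X$, so both parts are better than $X$. ∎

The next observation is a standard way of certifying MMS; see, for example, [3].

**Lemma 2.2.** *If deleting at most $n-1$ vertices and edges in total leaves only components worth at most $\tau$ to agent $i$, then $\mathrm{MMS}_i\le\tau$.*

*Proof.* Among $n$ disjoint connected bundles, one contains no deleted vertex or edge. ∎

## 3 The case of ten agents

**Theorem 3.1.** *There is a tree with three leaves and ten agents with strictly positive additive utilities for which no PMMS connected allocation exists.*

We first outline the proof. We construct instances $I_m$ and show that $I_m$ is a counterexample for all sufficiently large integers $m$. The agents are six *guards*, two for each leg of the tree, and four *main agents*. The main agents are a *keeper* and three *traders*, named $12$, $13$ and $23$ after the two legs that interest them.

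The argument proceeds on three scales.

1. Differences of order $m$ force one central bundle and three bundles on each leg.
2. Much smaller differences force the guards into the two outermost bundles of their legs.
3. Differences of order $1/m$ decide which main agent can take which remaining bundle.

The last step is a matching problem with two real parameters, which we treat first.

### 3.1 A matching problem on a triangle

Let $(R_1,R_2,R_3)=(400,300,600)$ and
$$\Delta=\{z\in\mathbb R^3: z_1+z_2+z_3=0,\ z_j\le R_j \text{ for all } j\}.$$
A *state* is a pair $(z,\sigma)$ with $z\in\Delta$, $\sigma\in\{-1,1\}$ and $\sigma z_1\ge0$. Later, $z_j$ will locate the boundary of the central bundle on leg $j$. The sign $\sigma$ will tell on which side of a special item the boundary on leg $1$ lies.

The *leanings* of the traders are
$$\varphi_{12}=-\sigma-\frac{z_2}{50},\qquad \varphi_{13}=-\sigma+\frac{z_1}{2}+\frac{z_3}{4},\qquad \varphi_{23}=-2\max\{z_2,-250\}-z_3. \tag{1}$$
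Trader $jk$, where $j<k$, *accepts* leg $k$ if $\varphi_{jk}\le\frac12$. She accepts leg $j$ if $\varphi_{jk}\ge-\frac12$; when $j=1$ and $\sigma=-1$, this threshold is relaxed to $-\frac92$. She never accepts the third leg.

Put $d=z_1-z_2$. On $\Delta$ we have $\varphi_{13}=-\sigma+d/4$ and $\varphi_{23}=\min\{d,\,500-z_3\}$. Moreover, $\varphi_{23}=d$ whenever $z_2\ge-250$. For traders $12$ and $13$, acceptance amounts to the following conditions.

| | $\sigma=1$ | $\sigma=-1$ |
|---|---|---|
| $12$ accepts $1$ | $z_2\le-25$ | $z_2\le275$ |
| $12$ accepts $2$ | $z_2\ge-75$ | $z_2\ge25$ |
| $13$ accepts $1$ | $d\ge2$ | $d\ge-22$ |
| $13$ accepts $3$ | $d\le6$ | $d\le-2$ |

**Lemma 3.2.** *In no state can the legs in $J=\{j:z_j<R_j\}$ be assigned to distinct traders who accept them.*

*Proof.* The set $J$ is nonempty, since the coordinates sum to zero. Write $jk\to l$ if leg $l$ is assigned to trader $jk$. Note that $12\to2$ gives $z_2\ge-75$. Hence $12\to2$ and $23\to3$ together imply $d\le\frac12$.

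*Case 1: $J=\{1,2,3\}$.* There are two possible assignments.

- Suppose $12\to1$, $23\to2$ and $13\to3$. The second gives $d\ge-\frac12$, so the third gives $\sigma=1$ and $d\le6$. But then $z_1\ge0$ and $z_2\le-25$, so $d\ge25$.
- Suppose $12\to2$, $23\to3$ and $13\to1$. The first two give $d\le\frac12$, so the third gives $\sigma=-1$ and $d\ge-22$. But then $z_1\le0$ and $z_2\ge25$, so $d\le-25$.

*Case 2: $J=\{2,3\}$.* Here $z_1=400$ and $d\ge100$, so trader $13$ does not accept leg $3$. Thus $23\to3$ and $12\to2$, which gives $d\le\frac12$.

*Case 3: $J=\{1,3\}$.* Here $z_2=300$, so trader $12$ does not accept leg $1$. Thus $13\to1$ and $23\to3$. The latter gives $d\le\frac12$, so the former gives $\sigma=-1$ and $d\ge-22$. But $z_1\le0$ gives $d\le-300$.

*Case 4: $J=\{1,2\}$.* Here $z_3=600$, so trader $23$ does not accept leg $2$. Thus $12\to2$ and $13\to1$. Then $-600=z_1+z_2=d+2z_2\ge-172$.

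*Case 5: $|J|=1$.* The point $z$ is $(-900,300,600)$, $(400,-1000,600)$ or $(400,300,-700)$. At these points, no trader accepts leg $1$, $2$ or $3$, respectively. ∎

If $z=0$ and $\sigma=0$ were allowed, all three leanings would vanish and an assignment would exist. Indivisibility is what will exclude this point.

### 3.2 The instance

Let $\varepsilon=1/m$. Throughout, $m$ is sufficiently large, and implied constants do not depend on $m$.

**The tree.** Take three segments of lengths $19m$, $20m$ and $21m$, called legs $1$, $2$ and $3$. Positions on a leg are measured from its free end. Divide each leg into cells of length $\varepsilon^3$. On leg $1$, merge the cells of $[18m-\varepsilon,18m+\varepsilon]$ into a single cell, the *stone*.

The cells are the vertices, and consecutive cells are adjacent. One further vertex of length zero, the *hub*, is adjacent to the last cell of each leg.

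A *standard partition* cuts each leg at three cell boundaries
$$x_k=6km+\frac{k\,t_k}{3},\qquad |t_k|\le \frac m2,\qquad k=1,2,3.$$
Starting from the free end, the pieces of a leg are called *outer*, *middle* and *inner*. The tenth piece contains the hub and is called the *center*.

**Auxiliary functions.** Let $T=1010$ and $C=2500$. Let $w_j:\mathbb R\to\mathbb R$ be the continuous function that is zero on $[-T,R_j]$, has slope $\frac19$ on $[R_j,T]$, and has slope $\frac13$ outside $[-T,T]$.

In (1), replace $\sigma$ by $\max\{-1,\min\{1,z_1/\varepsilon\}\}$. Grouping terms by coordinate, we can then write $\varphi_{jk}=f(z_j)+g(z_k)$, where $|f|,|g|\le C$ on $[-T+2,T-2]$. On this interval, define functions $p_{il}$ and $q_{il}$ for each main agent $i$ and leg $l$ as follows.

| Agent $i$ | Leg $l$ | $p_{il}$ | $q_{il}$ |
|---|---|---|---|
| Trader $jk$ | $j$ | $C-f$ | $2f$ |
| Trader $jk$ | $k$ | $C+g$ | $-2g$ |
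| Trader $jk$ | The third leg | $C$ | $-3C$ |
| Keeper | $2$ | $C$ | $-\frac12$ |
| Keeper | $1$ or $3$ | $C$ | $-C$ |

Extend these functions continuously to $\mathbb R$. The function $q_{il}$ is constant on each side of the interval. The function $p_{il}$ falls linearly to zero on $T-2\le|t|\le T-1$ and is zero beyond. In particular, $p_{il}\ge0$.

For a main agent $i$ and a leg $l$, suppressing these indices on the left, put
$$L(t)=w_l(t)+\varepsilon q_{il}(t),\qquad U_3(t)=t+\varepsilon p_{il}(t),$$
$$U_2=U_3-L,\qquad U_1=U_3-2L+\varepsilon^2 .$$
These functions satisfy
$$U_3-2U_2+U_1=\varepsilon^2. \tag{2}$$
For a guard, put $U_k(t)=kt/3$ on every leg.

**Lemma 3.3.** *For each main agent and leg, the following hold.*

1. *Each $U_k$ is piecewise linear, with slope $k/3$ outside $[-T,T]$ and slopes in $[\frac34,7]$ inside.*
2. *For all $t\in\mathbb R$ and $\delta\ge0$, we have $U_1(t+3\delta)-U_1(t)\ge U_3(t)-U_3(t-\delta)$.*

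*Proof.* Write $p=p_{il}$ and $q=q_{il}$. The slopes of $\varepsilon p$ and $\varepsilon q$ vanish outside $[-T,T]$ and are $O(\varepsilon)$ inside, with one exception. For traders $12$ and $13$ on leg $1$, they are $1+O(\varepsilon)$ and $-2+O(\varepsilon)$ on $[-\varepsilon,\varepsilon]$. There $U_1,U_2,U_3$ have slopes $6,4,2$, up to $O(\varepsilon)$. Elsewhere in $[-T,T]$, their slopes lie in $[\frac79,1]$, up to $O(\varepsilon)$. This proves the first claim.

For the second claim, the left side is at least $\delta$, and the right side is $\delta+\varepsilon(p(t)-p(t-\delta))$. If $p(t)=0$, we are done because $p\ge0$. Otherwise $|t|\le T-1$, so $U_1$ has slope at least $\frac34$ on $[t,t+1]$. The left side is then at least $\delta+\min\{\frac54\delta,\frac5{12}\}$. This suffices, since $\varepsilon p$ has slope at most $1+O(\varepsilon)$ and values of order $O(\varepsilon)$. ∎

**The utilities.** Give each agent a density on each leg. At position $6km+kt/3$ with $|t|\le T$, it equals $3U_k'(t)/k$. Everywhere else it equals $1$. The base value of a cell is the integral of this density over the cell.

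By Lemma 3.3, there is a constant $K\ge1$, independent of $m$, with $|U_k(t)-kt/3|\le K$ for all agents, legs, $k$ and $t$. Put $B=100K$.

We add extra value to ten *markers*, namely the hub and the cells starting at $3m$, $9m$ and $15m$ on each leg. We choose the extra values so that, in every standard partition, the pieces have the following utilities:
$$\begin{aligned}
\text{outer:}\quad&6m+\beta_{\rm out}+U_1(t_1),\\
\text{middle:}\quad&6m+\beta_{\rm mid}+U_2(t_2)-U_1(t_1),\\
\text{inner:}\quad&6m+\beta_{\rm in}+U_3(t_3)-U_2(t_2),\\
\text{center:}\quad&6m+\beta_{\rm cen}-\textstyle\sum_{\text{legs}}U_3(t_3).
\end{aligned}\tag{3}$$

| Agent and leg | $\beta_{\rm out}$ | $\beta_{\rm mid}$ | $\beta_{\rm in}$ | $\beta_{\rm cen}$ |
|---|---|---|---|---|
| Guard, on her own leg | $13B$ | $13B$ | $13B$ | $10B$ |
| Main agent, on any leg | $B$ | $2B$ | $2B$ | $2B+3C\varepsilon$ |
| Guard, on another leg | $B$ | $4B$ | $7B$ | $10B$ |

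This choice is possible because each piece contains exactly one marker. The base value of a piece differs from its expression in (3), without the $\beta$ term, by a constant of absolute value at most $3K$. Hence all extra values are positive.

This completes the instance $I_m$. All item values are positive and rational. An ordinary cell is worth $O(\varepsilon^3)$, the stone is worth at most $4\varepsilon+O(\varepsilon^2)$, and a marker is worth $O(1)$. Every agent values every connected bundle at its length plus $O(1)$.

### 3.3 No allocation is PMMS

Assume, for a contradiction, that $I_m$ has a PMMS connected allocation for infinitely many $m$. Fix one for each such $m$. We pass to subsequences freely.

No bundle is empty, since an agent with an empty bundle would violate PMMS against any bundle with at least two items. By Lemma 2.1, every agent is content with her bundle against each adjacent bundle.

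**Lemma 3.4.** *Along a subsequence, the allocations are standard partitions.*

*Proof.* Divide all lengths by $m$, so that the legs have lengths $(\ell_1,\ell_2,\ell_3)=(19,20,21)$. Pass to a subsequence on which the number $k_j$ of bundles contained in leg $j$ is fixed and all cut positions converge. Then $k_1+k_2+k_3=9$. In the limit, let the bundle containing the hub have length $c_j$ on leg $j$, and put $h=c_1+c_2+c_3$.

If $k_j\ge1$, contentment has three consequences in the limit.

- The $k_j$ bundles in leg $j$ have a common length $y_j\le h$.
- We have $y_j\ge c_l$ for each $l\ne j$.
- If $c_j>0$, then $y_j=h$. Indeed, deleting the gate then leaves the hub's bundle connected.

The total length is $60$. If all ten bundles have length $6$, then every $k_j$ equals $3$ and the cuts converge to $6$, $12$ and $18$, as required.

Otherwise $h>6$, and $y_j<6$ for some leg $j$. Then $c_j=0$ and $y_j=\ell_j/k_j$, so $k_j\ge4$. Let $a$ and $b$ be the other legs, with $\ell_a>\ell_b$. Since $c_a,c_b\le y_j<h=c_a+c_b$, both $c_a$ and $c_b$ are positive. Therefore
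$$h=\frac{\ell_a+\ell_b}{10-k_j},\qquad c_a=\ell_a-k_ah,\qquad c_b=\ell_b-k_bh.$$
Each value of $k_j$ now contradicts $c_a,c_b\le y_j$.

- If $k_j=4$, one of $k_a,k_b$ is at most $2$. Hence $\max\{c_a,c_b\}\ge19-\frac{41}3>\frac{21}4\ge y_j$.
- If $k_j=5$, then $y_j\le\frac{21}5$. If $k_a$ or $k_b$ is at most $1$, then $\max\{c_a,c_b\}>10$. Otherwise both equal $2$, and $c_a=(3\ell_a-2\ell_b)/5\ge\frac{22}5$.
- If $k_j\ge6$, then $h\ge\frac{39}4>7\ge2y_j$. ∎

**Lemma 3.5.** *For large $m$ in this subsequence, the outer and middle pieces of each leg belong to its two guards. Moreover, $t_2=t_3+O(\varepsilon^2)$ on each leg.*

*Proof.* Fix a leg. Give its guards rank $0$, the main agents rank $1$, and the other guards rank $2$. We claim that the ranks of the owners do not decrease from the outer piece to the center.

Consider one of the three cuts on the leg. Let $D_i$ be agent $i$'s utility for the piece on the hub side minus her utility for the piece on the other side. Let $D$ be the corresponding difference of lengths. By (3), the values of $D_i-D$ at the first, second and third cut are:

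- $(0,0,-3B)$ for rank $0$;
- within $B/10$ of $(B,0,0)$ for rank $1$;
- $(3B,3B,3B)$ for rank $2$.

Let $i'$ own the piece on the hub side and $i$ the other piece. Contentment gives $D_i\le O(\varepsilon)$ and $D_{i'}\ge-O(\varepsilon)$. At the first two cuts these errors are $O(\varepsilon^3)$. Thus the rank can decrease only at the second cut, from a main agent $i$ to a guard $i'$ of this leg.

Suppose that this happens. At the first cut, $D=\frac23(t_2-t_1)$, and every agent's difference is at least $D$. So $t_1\ge t_2-O(\varepsilon^3)$. At the second cut, contentment of the guard gives $t_3-\frac43t_2+\frac13t_1\ge-O(\varepsilon^3)$. With $\delta=\max\{0,t_2-t_3\}$, these inequalities yield
$$t_1\ge t_2+3\delta-O(\varepsilon^3).$$
By (2) and Lemma 3.3, the difference for agent $i$ at the second cut is
$$D_i=\varepsilon^2+\bigl(U_1(t_1)-U_1(t_2)\bigr)-\bigl(U_3(t_2)-U_3(t_3)\bigr)\ge\varepsilon^2-O(\varepsilon^3).$$
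This contradicts $D_i\le O(\varepsilon^3)$ and proves the claim.

A guard cannot own the center, since her leg would then need three more owners of rank $0$. So a main agent owns the center, and no guard owns a piece of another leg. The two guards of each leg therefore own its outer and middle pieces.

Contentment between these two guards gives $t_1=t_2+O(\varepsilon^3)$. Contentment of the middle guard against the inner piece then gives $t_3\le t_2+O(\varepsilon^3)$. Finally, contentment of the inner owner and (2) give $U_3(t_2)-U_3(t_3)\le\varepsilon^2+O(\varepsilon^3)$. Hence $t_2\le t_3+O(\varepsilon^2)$. ∎

It remains to examine the four main agents.

*Proof of Theorem 3.1.* Let $z_j$ be the parameter $t_3$ on leg $j$. Since the stone cannot be cut, $|z_1|\ge\varepsilon$. Let $\sigma$ be the sign of $z_1$, and put
$$\lambda=\frac{z_1+z_2+z_3}{\varepsilon},\qquad b_j=\frac{w_j(z_j)}{\varepsilon}.$$
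For a main agent $i$, let $\varepsilon s_{ij}$ be her utility for the inner piece of leg $j$ minus her utility for the center. By (3) and Lemma 3.5,
$$s_{ij}=\lambda+b_j+q_{ij}(z_j)+\sum_{l=1}^3p_{il}(z_l)-3C+O(\varepsilon). \tag{4}$$

If $i$ owns the inner piece of leg $j$, then $s_{ij}\ge-O(\varepsilon^2)$. The only exception occurs when the stone is the gate of the center, that is, when $j=1$ and $z_1=-\varepsilon$. In that case $s_{i1}\ge-4-O(\varepsilon)$. Similarly, the owner $c$ of the center has $s_{cj}\le O(\varepsilon^2)$, except that the bound is $4+O(\varepsilon)$ when $j=1$ and $z_1=\varepsilon$.

*Step 1: Passing to a state.* The functions $p_{il}$ and $q_{il}$ are uniformly bounded. So (4) and the bounds above give $|\lambda+b_j|\le K'$ for all $j$ and some constant $K'$.

If $\lambda>K'$, then every $b_j$ is negative. Hence every $z_j$ is negative, which contradicts $\lambda>0$. The case $\lambda<-K'$ is impossible in the same way. Thus $\lambda$ and all $b_j$ are bounded. It follows that $z_1+z_2+z_3=O(\varepsilon)$ and $z_j\le R_j+O(\varepsilon)$, and hence that $z_j\ge-1000-O(\varepsilon)$.

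Pass to a subsequence on which $\sigma$ and the owners are fixed and $z$, $\lambda$ and all $b_j$ converge. From now on, these symbols and the $s_{ij}$ denote limits. The pair $(z,\sigma)$ is a state. Every $b_j$ is nonnegative, and $b_j=0$ for $j\in J=\{j:z_j<R_j\}$.

For trader $i=jk$ with third leg $l$, equation (4) becomes
$$s_{ij}=\lambda+b_j+\varphi_{jk},\qquad s_{ik}=\lambda+b_k-\varphi_{jk},\qquad s_{il}\le\lambda+b_l-C.$$
For the keeper, it becomes
$$s_{i2}=\lambda+b_2-\tfrac12,\qquad s_{il}=\lambda+b_l-C\quad(l=1,3).$$
Contentment gives the following conditions.

- **(a)** The owner $i$ of the inner piece of leg $j$ has $s_{ij}\ge0$. The bound is relaxed to $-4$ if $j=1$ and $\sigma=-1$.
- **(b)** The owner $c$ of the center has $s_{cj}\le0$ for all $j$. The bound is relaxed to $4$ if $j=1$, $\sigma=1$ and $z_1=0$.

*Step 2: If a trader owns the center, then $\lambda\le0$.* Suppose that trader $jk$ owns the center and $\lambda>0$. Her values of $s$ on legs $j$ and $k$ sum to at least $2\lambda$, so the relaxation in (b) must apply. Thus $j=1$, $\sigma=1$, $z_1=0$ and
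$$0<\lambda\le\min\{\varphi_{1k},\,4-\varphi_{1k}\}\le2.$$
For $k=3$ this gives $-20<z_2<-4$. For $k=2$ it gives $-250<z_2<-50$, and hence $\varphi_{13}>11$. In both cases $z_3=-z_2<R_3$, so $b_3=0$. Also $\varphi_{23}=-z_2>4$. Therefore each of the other three main agents has $s_{i3}<0$, which contradicts (a).

*Step 3: The contradiction.* If the keeper owns the center, then (b) gives $\lambda\le\frac12$. Together with Step 2, this shows that $\lambda\le\frac12$ in all cases.

Let $j\in J$, so that $b_j=0$, and consider the owner of the inner piece of leg $j$. She is not the keeper, since otherwise Step 2 gives $\lambda\le0$ and (a) fails. She is not the trader for whom $j$ is the third leg, since $\frac12-C<-4$. So she is one of the other two traders. By (a) and $\lambda\le\frac12$, she accepts leg $j$.

The legs in $J$ are thus assigned to distinct traders who accept them. This contradicts Lemma 3.2. ∎

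The instance has finitely many allocations, so it also has no $\alpha$-PMMS connected allocation for some $\alpha<1$. Without additivity, every positive factor fails.

**Corollary 3.6.** *For every $\alpha\in(0,1]$, there is a tree with three leaves and ten agents with monotone utilities for which no $\alpha$-PMMS connected allocation exists.*

*Proof.* Scale the utilities in Theorem 3.1 to integers. Replace $u_i(X)$ by $M^{u_i(X)}-1$, where $M>1/\alpha$. Pairwise maximin shares transform in the same way. An agent who fell short of a share $P$ now receives at most $M^{P-1}-1<\alpha(M^P-1)$. ∎

## 4 The case of three agents

For three agents, local and global fairness can be achieved together on every tree.

**Theorem 4.1.** *For a tree and three agents with monotone utilities, a connected allocation that is both MMS and PMMS exists and can be found in polynomial time.*

In this section and the next, we assume $|V|\ge n$. Otherwise, it suffices to give the items to distinct agents.

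We also assume strictly monotone utilities. To justify this, replace $u_i(X)$ by $u_i(X)+\gamma|X|$, with $\gamma>0$ small enough to preserve all strict comparisons. Every weak comparison under the new utilities then holds under the old ones. Hence MMS and PMMS carry over.

In a partition of $V$ into three nonempty connected bundles, call a bundle *good* for agent $i$ if it is worth at least $\mathrm{MMS}_i$ and she is content with it against each adjacent bundle. A favorite bundle is always good. This follows from Lemma 2.2, by deleting the two edges between bundles.

**Lemma 4.2.** *There is a partition $(P,Q,R)$ in which $Q$ and $R$ are good for agent $1$, while $P$ and at least one of $Q,R$ are good for agent $2$.*

*Proof.* Call $(P,Q,R)$ *admissible* if $P$ is good for agent $2$ and both $Q$ and $R$ are good for agent $1$.

Identical agents always admit a connected allocation that is both MMS and PMMS, namely a leximin one [10, Section 6]. Applied to three copies of agent $1$, this gives a partition whose bundles are all good for her. Letting $P$ be agent $2$'s favorite makes it admissible.

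Take an admissible partition with $|P|$ minimum, and suppose that neither $Q$ nor $R$ is good for agent $2$. Assume $u_2(Q)\ge u_2(R)$, and let $w$ be the vertex of $P$ closest to $Q$. Call $Q$, $R$ and the components of $P-w$ the *fragments*.

At least one of the two edges between bundles is incident to $w$. So the fragments are the components left after deleting $w$ and at most one edge. By Lemma 2.2, agent $2$'s best fragment is worth at least $\mathrm{MMS}_2$. If $Q$ were a best fragment, it would be good for her. Hence some component $C$ of $P-w$ is a best fragment. This gives the following criterion.

> $(*)$ A bundle containing $C$ is good for agent $2$ if, for each adjacent bundle, every component left after deleting its gate lies within a fragment.

We construct an admissible partition with a smaller first bundle.

*Case 1: $R$ is adjacent to a vertex $w'\ne w$ of $P$.* Then $Q$ is adjacent to $w$. If $w'\in C$, take
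$$(C,\ Q\cup(P\setminus C),\ R).$$
If $w'\notin C$, let $P'$ be the component of $P-w'$ containing $w$. It also contains $C$, and we take
$$(P',\ Q,\ R\cup(P\setminus P')).$$
In both cases, the first bundle is good for agent $2$ by $(*)$.

Each of the other two bundles is adjacent only to the first. The unchanged one remains good for agent $1$, because its neighbor shrinks and keeps its gate. The enlarged one also remains good, because its entire new neighbor is a component of $P$ minus the old gate.

*Case 2: Every edge leaving $P$ is incident to $w$.* Then $S=V\setminus C$ is connected. Let $M$ be one of $Q,R$ that is adjacent to $w$, let $F$ be the other, and put $M^+=M\cup(P\setminus C)$. Since $M$ is good for agent $1$, it is worth at least as much to her as every component of $P-w$.

Suppose first that $(M^+,F)$ attains $\mathrm{PMMS}_1(S)$. Then $(C,M^+,F)$ is admissible by Lemma 2.1 and $(*)$.

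Otherwise, let $(X,Y)$ attain $\mathrm{PMMS}_1(S)$, with $w\in Y$. Both parts are worth more than $\min\{u_1(M^+),u_1(F)\}\ge\mathrm{MMS}_1$ to agent $1$. By the definition of MMS, this forces $u_1(C)\le\mathrm{MMS}_1$. So $X$ and $Y$ are good for her in $(C,X,Y)$.

By $(*)$, the bundle $C$ is good for agent $2$, unless an edge joins $M$ and $F$ and both its ends lie in $Y$. We rule this out. Let $v$ be the end of that edge in $M$.

Agent $1$ is content with $M$ against $F$, and hence with $M^+$ against $F$. So $u_1(M^+)\ge\mathrm{PMMS}_1(S)$, and therefore $u_1(F)<\mathrm{PMMS}_1(S)\le u_1(X)$.

Since $X$ avoids $v$ and $w$, it lies in $F$, in a component of $M-v$, or in a component of $P-w$. The first two options give $u_1(X)\le u_1(F)$, because $F$ is good for agent $1$. In the third, $u_1(X)\le u_1(M)$ and $X\subsetneq P\setminus C$. Then both parts of $(M\cup F,\,P\setminus C)$ are better than $X$, contrary to the choice of $(X,Y)$.

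Both cases contradict the minimality of $|P|$. ∎

*Proof of Theorem 4.1.* Take the partition from Lemma 4.2, named so that $Q$ is good for agent $2$. Agent $3$ takes her favorite bundle. If she takes $P$, $Q$ or $R$, give agents $1$ and $2$ the bundles $(R,Q)$, $(R,P)$ or $(Q,P)$, respectively. Everyone receives a good bundle, so the allocation is MMS and PMMS.

A tree has $O(|V|^2)$ connected allocations to three agents. So all shares can be computed, and all allocations tested, in polynomial time. ∎

## 5 The case of four agents on a path

**Theorem 5.1.** *For a path and four agents with monotone utilities, a PMMS connected allocation exists and can be found in polynomial time.*

Number the items $1,\dots,m$, and write $[a,b]=\{a+1,\dots,b\}$. For $b\ge a+2$, let $\theta_i(a,b)$ be the least $c\in\{a+1,\dots,b-1\}$ with $u_i([a,c])\ge u_i([c+1,b])$. This function is nondecreasing in both arguments.

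Agent $i$ is content with $[a,c]$ against $[c,b]$ if $c\ge\theta_i(a,b)$. She is content with $[c,b]$ against $[a,c]$ if $c\le\theta_i(a,b)$.

Put $\alpha_i(c)=\theta_i(0,c)$ and $\beta_i(c)=\theta_i(c,m)$. Cuts $x<c<y$, with the agents in the order $(i,j,k,l)$, give a PMMS allocation whenever
$$\alpha_i(c)\le x\le\alpha_j(c),\qquad \theta_j(x,y)\le c\le\theta_k(x,y),\qquad \beta_k(c)\le y\le\beta_l(c). \tag{5}$$

*Proof of Theorem 5.1.* Suppose that (5) has no solution. For $2\le c\le m-2$, let $x_c$ be the second smallest of the four values $\alpha_i(c)$, and let $y_c$ be the second largest of the values $\beta_i(c)$. Both are nondecreasing in $c$.

Choose a *left agent* minimizing $\alpha_i(c)$. Among the other three, choose a *right agent* maximizing $\beta_i(c)$. Call the remaining two the *middle agents*. Every agent except the left one has $\alpha_i(c)\ge x_c$. The right agent has $\beta_i(c)\ge y_c$, and the middle agents have $\beta_i(c)\le y_c$.

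With cuts $(x_c,c,y_c)$, the first and third conditions in (5) therefore hold for either order of the middle agents. Since (5) fails, their values $\theta_i(x_c,y_c)$ are both greater than $c$ or both less than $c$. They cannot be less at $c=2$, and they cannot be greater at $c=m-2$. Fix $c$ such that the first alternative holds at $c$ and the second at $c+1$.

Write $x=x_c$ and $y=y_c$. At $c$, let the left agent be $1$, the right agent be $2$, and the middle agents be $3$ and $4$. By monotonicity, $\theta_k(x_{c+1},y_{c+1})\ge c+1$ for $k=3,4$. So the middle agents at $c+1$ are $1$ and $2$, and
$$\theta_j(x_{c+1},y_{c+1})\le c\qquad(j=1,2). \tag{6}$$

Assume $\beta_3(c)\le\beta_4(c)$, and put $d=\beta_4(c)\le y$. Consider the cuts $(x,c,d)$. By (6), the order $(1,2,3,4)$ satisfies (5) unless $\theta_3(x,d)<c$. Given this inequality, the order $(1,3,4,2)$ satisfies (5) unless $\theta_4(x,d)<c$.

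Hence $\theta_k(x,d)<c<\theta_k(x,y)$ for $k=3,4$. In particular $y\ge c+2$, and
$$u_k([c+1,y])>u_k([x,c])\ge u_k([x,c-1])\ge u_k([c,d])\ge u_k([d+1,m])\ge u_k([y+1,m]).$$
Thus $\beta_k(c+1)\le y$ for $k=3,4$.

Let $i\in\{3,4\}$ be the left agent at $c+1$, and let $k$ be the other member of $\{3,4\}$. Then
$$\alpha_i(c+1)\le x_{c+1}\le\alpha_1(c+1),$$
$$\theta_1(x_{c+1},y)\le c+1\le\theta_k(x_{c+1},y),$$
$$\beta_k(c+1)\le y\le\beta_2(c)\le\beta_2(c+1).$$
So the cuts $(x_{c+1},c+1,y)$ and the order $(i,1,k,2)$ satisfy (5), a contradiction.

For the running time, test all $O(m^3)$ connected allocations. ∎

## 6 Conclusion

We have shown that trees separate local from global maximin fairness. With additive utilities, MMS can always be met on a tree, while PMMS between neighbors can fail with ten agents and a single branching vertex. For three agents, both guarantees can be met together on every tree.

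We have not determined the smallest number of agents for which PMMS can fail on a tree; it lies between four and ten. Our additive instance is large, and we give no explicit bound on the approximation factor that it excludes.

The main remaining question is whether PMMS connected allocations exist on paths for five or more agents. Our counterexample relies on three boundaries meeting at one bundle, so a counterexample on a path would need a different mechanism.
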